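# How Much Smoothing Does $L_q$ Regularization Need? A Golden-Ratio Threshold Between Pruning and Random Regrowth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the small-learning-rate limit of the offline gradient method with smoothing $L_q$ regularization, $0<q<1$, when the smoothing width $a$ vanishes together with the learning rate $\eta$. If $q\ge(3-\sqrt5)/2\approx0.382$, no smoothing is needed: the iterates follow a gradient flow in which pruned weights stay pruned. For smaller $q$, this holds when $a/\eta^{1/(1-q)}\to\infty$. With less smoothing, the deterministic method converges in law to a random jump process. In this process every pruned weight regrows at once, and the times at which it vanishes form a set of Hausdorff dimension $1/((1-q)(2-q))$. The results cover pi-sigma neural networks and all other $C^3$ error functions, up to exit from large balls.

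**Key words:** *pi-sigma neural network, offline gradient method, smoothing $L_q$ regularization, pruning, jump process*

## 1. Introduction

A pi-sigma neural network (PSNN) [15] applies an activation function to a product of linear forms. It can be pruned during training by minimizing

$$E(\omega)=\bar E(\omega)+\lambda\sum_i|\omega_i|^q,\qquad 0<q<1,\tag{1}$$

where $\bar E$ is the training error and $\lambda>0$. The customary exponent is $q=1/2$ [16]. The penalty has an unbounded derivative at zero, which makes the offline gradient method oscillate. Following [6], Mohamed, Wu and Liu [13] replace the absolute value on $(-a,a)$ by a quartic polynomial. They prove convergence for PSNNs when the learning rate $\eta$ is small in terms of $a$.

We ask the reverse question. *When the learning rate is small, how much smoothing is needed, and what does the method compute when it has less?* The answer changes at

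$$q_*=\frac{3-\sqrt5}{2}.$$

For $q\ge q_*$, and so for $q=1/2$, the oscillation vanishes in the limit even without smoothing. For $q<q_*$ it can survive as a noise of order one that undoes the pruning. We identify this noise exactly. At the critical width, the quartic polynomial of [13] appears in its jump measure.

For locally Lipschitz objectives, Bianchi, Hachem and Schechtman [3] show that randomly initialized constant-step methods approach the subgradient flow. The function (1) is not locally Lipschitz. Random behaviour of deterministic gradient descent has been obtained from multiscale objectives [10] and from added chaotic perturbations [11]. Here it comes from the penalty alone. Random limits of other singular deterministic equations are studied in [5].

The closest dynamical results are one-dimensional. For a single weight with $\bar E=0$ and $a=0$, the method rescales to $x\mapsto x-\operatorname{sgn}(x)|x|^{q-1}$. After compactification, this has the local form of the maps of Coates, Luzzatto and Mubarak [4]. Their criterion for a finite invariant measure becomes $(1-q)(2-q)<1$, so their work anticipates the number $q_*$. Sera [14] proves functional limit theorems for occupation times of intermittent interval maps, and [1] treats stationary states under mean-field coupling. We allow any number of weights, coupled by an arbitrary smooth error, and identify the limit of the whole trajectory. To our knowledge, neither this limit theorem nor the uniqueness of the interacting limit was known. We borrow the use of log-Lipschitz densities from the theory of expanding maps [12], and the description of a process by its excursions from Itô [7].

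Section 2 defines the method and its two possible limits. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs. Section 6 concludes.

## 2. Offline gradient method with smoothing $L_q$ regularization

### 2.1 Error function with smoothing $L_q$ regularization

A PSNN with $p$ inputs, $n$ summing units, activation $g$ and samples $(\xi^l,O^l)$ has the error

$$\bar E(\omega)=\frac12\sum_{l=1}^L\Big(O^l-g\Big(\prod_{j=1}^n(\omega_{(j)}\cdot\xi^l)\Big)\Big)^2.\tag{2}$$

We list the $N=np$ entries of the vectors $\omega_{(j)}$ as $\omega_1,\dots,\omega_N$ and put $b=\nabla\bar E$. As in [13], the absolute value in (1) is replaced by

$$f_a(x)=\begin{cases}-\dfrac{x^4}{8a^3}+\dfrac{3x^2}{4a}+\dfrac{3a}8,&|x|<a,\\[4pt] |x|,&|x|\ge a.\end{cases}$$

The choice $a=0$ gives the unsmoothed method. Write

$$s=1-q,\quad\beta=2-q,\quad\gamma=\frac1{s\beta},\quad c=\lambda q,\quad\psi_a=f_a^{-s}f_a',$$

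with $\psi_0(0)=0$. Then $\gamma>1/2$, and $\gamma<1$ exactly when $q<q_*$. The offline gradient method is

$$\omega_i^{m+1}=\omega_i^m-\eta b_i(\omega^m)+\zeta(\omega_i^m),\qquad\zeta=-c\eta\psi_a.\tag{3}$$

We call $\zeta(\omega_i^m)$ a *kick*. We study the path $X^\eta(t)=\omega^{\lfloor t/\eta\rfloor}$.

### 2.2 Pruning flow and regrowth process

The gradient flow equation for a nonzero weight is

$$\dot X_i=-b_i(X)-c\operatorname{sgn}(X_i)|X_i|^{-s}.\tag{4}$$

The *pruning flow* $X^0$ starts at $\omega^0$, follows (4), and freezes each weight when it reaches zero.

For $0\le\kappa<\infty$, let $\nu_\kappa$ be the image of Lebesgue measure under $u\mapsto-c\psi_\kappa(u)$. This measure is symmetric and has no atoms, and

$$\nu_\kappa(|z|>r)\sim2(c/r)^{1/s}\qquad(r\to0).\tag{5}$$

For $\kappa=0$, equality holds for every $r$. For $\kappa>0$, the support is bounded.

Let $\Pi_1,\dots,\Pi_N$ be independent Poisson processes on $(0,\infty)\times\mathbb R$ with intensity $du\,\nu_\kappa(dz)$, independent of $\omega^0$. Order the points $(u,z)$ of $\Pi_i$ by $u$, and call $z$ the mark. A right-continuous path $X$ with left limits is a *regrowth path* if the following hold for each $i$.

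- **(R1)** $X_i$ jumps only when $X_i(t-)=0$. It satisfies (4), in integral form, on every interval on which it is continuous and nonzero.
- **(R2)** The set $\{t:X_i(t)=0\}$ has Lebesgue measure zero.
- **(R3)** The jumps of $X_i$, in order of time, are the marks of an initial segment of $\Pi_i$, in their order.

Thus each weight works through its own list of jumps, and it moves on only when the flow has brought it back to zero.

## 3. Main results

We use three conditions. The first is relaxed in Corollary 5.

**Condition 1.** $\bar E\in C^3(\mathbb R^N)$, and its derivatives of orders one to three are bounded.

**Condition 2.** The initial value $\omega^0$ is random, does not depend on $\eta$, and has a density.

**Condition 3.** As $\eta\to0$, we have $a=a(\eta)\to0$ and $a/\eta^{1/s}\to\kappa\in[0,\infty]$.

**Theorem 4.** *Let Conditions 1–3 hold and let $\eta\to0$.*

*(i) If $q\ge q_*$ or $\kappa=\infty$, then $\sup_{t\le T}\|X^\eta(t)-X^0(t)\|\to0$ in probability for every $T$.*

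*If instead $q<q_*$ and $\kappa<\infty$, then:*

*(ii) Almost surely, there is exactly one regrowth path $X$ with $X(0)=\omega^0$.*

*(iii) $X^\eta$ converges in law to $X$ in the Skorokhod $J_1$ topology.*

*(iv) Almost surely, no $X_i(t)$ tends to zero as $t\to\infty$, and each set $\{t:X_i(t)=0\}$ is empty or has Hausdorff dimension $\gamma$. For almost every initial value from which $X^0$ prunes a weight, the conditional law of $X$ has no atoms.*

The last assertion shows that the limit remains random even when its starting point is known.

**Corollary 5.** *Let $\bar E$ be any nonnegative $C^3$ function, such as (2) with $g\in C^3$, and let Conditions 2 and 3 hold. Then (i) holds unchanged. If $q<q_*$ and $\kappa<\infty$, then for all but countably many $R$, (iii) holds for paths stopped when their value or left limit first has norm at least $R$.*

We do not claim that the regrowth path of every such error stays finite for all time.

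## 4. Examples

### 4.1 The required smoothing width

The smoothed penalty has curvature of order $a^{-\beta}$ at zero. A descent argument such as that of [13] therefore needs $a$ to be at least of order $\eta^{1/\beta}$. Tab. I compares this with what is needed to follow the pruning flow for $T/\eta$ steps.

| $q$ | $\gamma$ | Width for a descent argument | Width for the pruning flow |
|---|---|---|---|
| $2/3$ | $9/4$ | $\eta^{3/4}$ | none |
| $1/2$ | $4/3$ | $\eta^{2/3}$ | none |
| $1/3$ | $9/10$ | $\eta^{3/5}$ | $a\gg\eta^{3/2}$ |
| $1/4$ | $16/21$ | $\eta^{4/7}$ | $a\gg\eta^{4/3}$ |

**Tab. I** *Smoothing widths for four exponents.*

### 4.2 An unused input

Suppose that one input vanishes on all samples. A weight attached to it has $b_i=0$, and the pruning flow removes it at time $t_0=|\omega_i^0|^\beta/(c\beta)$.

Now take $q<q_*$ and $a=0$. After $t_0$, the quantity $|X_i|^\beta/(c\beta)$ is the overshoot process of a $\gamma$-stable subordinator. By the classical overshoot law [2, Ch. III], $|X_i(t_0+t)|$ has the law of $(c\beta tY)^{1/\beta}$, where $Y$ has density

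$$\frac{\sin\pi\gamma}{\pi}\,\frac{1}{y^{\gamma}(1+y)},\qquad y>0.$$

The penalty therefore makes a useless weight grow on the scale $t^{1/(2-q)}$.

## 5. Proofs

We first give six lemmas. Throughout, $T\ge1$ is fixed, $\eta$ is sufficiently small, and constants $C$ do not depend on $\eta$. Fix $r_0\in(0,1]$ with $cr_0^{-s}\ge2\max_i\sup|b_i|$, and put

$$\varepsilon=(c\eta)^{1/\beta},\qquad\sigma=\eta^{1/s}.$$

Then $\eta=o(\varepsilon)$, the ratio $\sigma/\varepsilon$ is a constant multiple of $\eta^\gamma$, and $\zeta(\sigma u)=-c\psi_{a/\sigma}(u)$. When $\kappa<\infty$, fix $K>\kappa+1$ with $cK^{-s}\le r_0$, so that

$$|\zeta(\sigma u)|=c|u|^{-s}\qquad(|u|\ge K).\tag{6}$$

**Lemma 6.** *In (3), let $\zeta$ be any function equal to $-c\eta\psi_0$ outside $[-a,a]$. Put $x^m=\omega_i^m$ and $\zeta^m=\zeta(x^m)$. The following hold with constants independent of $\zeta$ and of the orbit.*

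*(a) For fixed $r>0$, if $|\zeta^k|\le r$ for $m\le k<m'$, then $|x^{m'}-x^m|\le4r+C_r\eta(m'-m)$.*

*(b) If $\kappa<\infty$ and $J$ is an integer interval of diameter at most $h/\eta$, then*
$$\sum_{m\in J,\ |\zeta^m|\ge8\varepsilon}\min(|\zeta^m|^\beta,r_0^\beta,h)\le Ch.$$

*(c) If $\kappa<\infty$ and $\varepsilon\le r\le r_0$, then*
$$\eta\,\#\{m\le T/\eta:|x^m|\le r\}\le Cr^\beta+C\sum_{m\le T/\eta,\ |x^m|\le\varepsilon}\min\big(\max(|\zeta^m|,\varepsilon),r\big)^\beta.$$

*Proof.* A step from $|x|>r$ has length at most $C_r\eta$. A step from $|x|\le r$ with a kick of size at most $r$ ends in $[-3r,3r]$. Splitting at the first and last visits to $[-r,r]$ gives (a).

Now let $\kappa<\infty$, so that $a<\varepsilon$. Call $[-\varepsilon,\varepsilon]$ the core. If $\varepsilon<x\le r_0$, put $k=c\eta x^{-s}<\varepsilon$. The next point $x'$ lies in $[x-3k/2,\,x-k/2]$. Hence $x'>-\varepsilon$ and

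$$c\eta/2\le x^\beta-\max(x',0)^\beta\le3c\eta.\tag{7}$$

The same holds for negative $x$ by symmetry. So an orbit in $[-r_0,r_0]$ moves monotonically until it enters the core. Outside $[-r_0,r_0]$, its steps are $O(\eta)$. A step from the core lands within $2\varepsilon$ of $\zeta^m$.

A kick with $|\zeta^m|\ge8\varepsilon$ starts in the core. Before it returns, the orbit must descend from a modulus of at least $\frac34\min(|\zeta^m|,r_0)$. By (7), this takes at least $C^{-1}\min(|\zeta^m|,r_0)^\beta/\eta$ steps. Summing over all such kicks in $J$ but the last, whose term is at most $h$, gives (b).

By (7), the orbit spends at most $Cr^\beta/\eta$ steps in $[-r,r]$ before it first visits the core. From a visit at time $m$ until the next visit, it spends at most $2+2\min(|\zeta^m|+2\varepsilon,r)^\beta/(c\eta)$ steps there. Since $\varepsilon^\beta=c\eta$, this gives (c). □

Smoothing creates folds in the map $x\mapsto x+\zeta(x)$. The next lemma removes them by a change on a small set.

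**Lemma 7.** *Let $\kappa<\infty$ and $\delta>0$. There is a function $\tilde\zeta$, equal to $\zeta$ outside a set $U\subset[-a,a]$ of measure at most $\delta\sigma$, with the following properties.*

*(a) For almost every $u$, $\tilde\zeta(\sigma u)$ has a finite limit. The limit equals $-c\psi_\kappa(u)$ outside a set of measure at most $\delta$.*

*(b) Up to finitely many points, $\mathbb R$ is a disjoint union of at most three open intervals, each mapped diffeomorphically onto $\mathbb R$ by $x\mapsto x+\tilde\zeta(x)$. On them, $D=|1+\tilde\zeta'|$ is locally Lipschitz and*

$$D\ge1,\qquad|D'|\le A_0D(D-1)/\varepsilon\quad\text{a.e.},\tag{8}$$

*where $A_0$ does not depend on $\eta$.*

*Proof.* If $\kappa=0$, take $\tilde\zeta=-c\eta\psi_0$. The intervals are the two half-lines, and

$$D=1+s(\varepsilon/|x|)^\beta,\qquad|D'|=\beta(D-1)/|x|,\qquad|x|D\ge s\varepsilon.\tag{9}$$

This proves (8).

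Let $\kappa>0$. We have $\psi_1'=f_1^{-s-1}(f_1f_1''-sf_1'^2)$. For $y=u^2\in(0,1)$,

$$\frac{f_1f_1''}{f_1'^2}=\frac34\Big(\frac3y+6-y\Big)\frac{1-y}{(3-y)^2},$$

which decreases strictly from $\infty$ to $0$. So there is $u_0\in(0,1)$ with $\psi_1'>0$ for $|u|<u_0$ and $\psi_1'<0$ for $|u|>u_0$. Choose $0<d<\min(u_0,1-u_0)$ with $4(\kappa+1)d\le\delta$, and set

$$\tilde\psi(u)=\psi_1(u)+\operatorname{sgn}(u)\Big(\frac d{||u|-u_0|}-1\Big)_+^2,\qquad\tilde\zeta(x)=-c\eta a^{-s}\tilde\psi(x/a).$$

The bound on $U$ and property (a) follow at once.

On $[-1,1]$, the derivative $\tilde\psi'$ has the sign of $\psi_1'$ and is bounded away from zero. Also $|\tilde\psi''|\le C|\tilde\psi'|^2$ a.e., because $\tilde\psi'$ and $\tilde\psi''$ have poles of orders three and four at $\pm u_0$. Put $\mu=(\varepsilon/a)^\beta$, which tends to infinity. For $|x|\le a$, both $D$ and $D-1$ are comparable to $\mu|\tilde\psi'(x/a)|$. Therefore

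$$|D'|\le CD(D-1)/(\mu a),\qquad\mu a\to c\kappa^{-s}.$$

This gives (8) for $|x|\le a$, and (9) gives it for $|x|>a$. The poles $\pm au_0$ cut $\mathbb R$ into three intervals. On each of them, $x+\tilde\zeta(x)$ is monotone and unbounded in both directions. □

Call a positive function *$A$-flat* if its logarithm is Lipschitz with constant $A/\varepsilon$ for the $\ell^1$ norm. Sums and marginals of $A$-flat densities are $A$-flat.

**Lemma 8.** *Use $\tilde\zeta$ in (3), and let the initial density have a Lipschitz logarithm. Let $W=\prod_{l=1}^kw_l(\omega^{m_l})$, where $k\ge0$ is fixed and the $w_l$ are bounded, positive and locally Lipschitz, with*
$$|\partial_i\log w_l(x)|\le CD(x_i)/\varepsilon\quad\text{a.e.}$$
*Then for all $m\le T/\eta$ later than the $m_l$, the law of $\omega^m$ under the measure $W\,d\mathbb P$ has an $A$-flat density. The constant $A$ does not depend on $\eta$, $m$ or the $m_l$.*

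*Proof.* Consider one step applied to a density $\rho$ with $|\partial_i\log\rho|\le(A+A'D(x_i))/\varepsilon$, where $A\ge\max(A_0,1)$. Restrict $\rho$ to a product of intervals from Lemma 7. Let $\chi$ be the inverse of $x\mapsto(x_i+\tilde\zeta(x_i))_i$ on this product. It is defined on all of $\mathbb R^N$, and by (8) it satisfies $|\chi_i'|=1/D\le1$ and $|\chi_i''|\le A_0/\varepsilon$.

The image density under $\chi^{-1}$ is $\rho(\chi(y))\prod_i|\chi_i'(y_i)|$. Its logarithmic partial derivatives are bounded by

$$\frac1\varepsilon\Big(\frac AD+A'+A_0\Big(1-\frac1D\Big)\Big)\le\frac{A+A'}\varepsilon.$$

The step is completed by $\Gamma(y)=y-\eta b(\chi(y))$. By Condition 1, $\|\Gamma'-I\|\le C\eta$ and $\Gamma'$ is Lipschitz with constant $C\eta/\varepsilon$. So $\Gamma$ is a diffeomorphism of $\mathbb R^N$, and the resulting density is $(1+C\eta)(A+A')$-flat. Summing over the products of intervals preserves this bound.

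We can take $A'=0$ except at the times $m_l$, where $A'\le C$. Since $(1+C\eta)^{T/\eta}\le e^{CT}$, the lemma follows. □

Call a pair $(m,i)$ with $m\le T/\eta$ an *$r$-kick* if $|\zeta(\omega_i^m)|>r$.

**Lemma 9.** *Let Conditions 1–3 hold with $\kappa<\infty$.*

*(a) If $q\ge q_*$, then $\mathbb P(\text{there is an }r\text{-kick})\to0$ for every $r>0$.*

*If $q<q_*$, then:*

*(b) $\lim_{r\to\infty}\limsup_\eta\mathbb P(\text{there is an }r\text{-kick})=0$.*

*(c) $\lim_{r\to0}\limsup_\eta\mathbb E\,\eta\,\#\{m\le T/\eta:|\omega_i^m|\le r\}=0$.*

*(d) Fix $r>0$. Let $B_h$ be the event that an $r$-kick has $m\le h/\eta$, or that two distinct $r$-kicks are at most $h/\eta$ steps apart. Then $\lim_{h\to0}\limsup_\eta\mathbb P(B_h)=0$.*

*(e) Let $t_1,\dots,t_k<t<t'\le T$ and $W=\exp\sum_l\phi_l(X^\eta(t_l))$, with $\phi_l$ bounded and Lipschitz. If $\Phi\in C_c(\mathbb R\setminus\{0\})$ and $\int\Phi\,d\nu_\kappa=0$, then*
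$$\mathbb E\Big[W\sum_{t<\eta(m+1)\le t'}\Phi(\zeta(\omega_i^m))\Big]\to0.$$

*Proof.* Fix $\delta>0$ and modify the system in two ways. Use $\tilde\zeta$ as the kick. Convolve the initial density with a narrow Laplace density, so that it changes by at most $\delta$ in $L^1$ and its logarithm becomes Lipschitz.

Take $W$ as in Lemma 8 and an interval $J$ of later steps. Let $\rho^W_{m,i}$ be the density of $\omega_i^m$ under $W\,d\mathbb P$, and put $\Lambda(W,J)=\sigma\sum_{m\in J}\rho^W_{m,i}(0)$. For $F\ge0$ supported in $[-H,H]$, flatness gives

$$e^{-AH\sigma/\varepsilon}\Lambda(W,J)\int F\ \le\ \mathbb E\Big[W\sum_{m\in J}F(\omega_i^m/\sigma)\Big]\ \le\ e^{AH\sigma/\varepsilon}\Lambda(W,J)\int F.\tag{10}$$

The exponential factors tend to $1$ for fixed $H$, and they stay bounded for $H\le\varepsilon/\sigma$. Write $\Lambda$ for the case $W=1$, $J=[0,T/\eta]$. Taking $F=1_{[K,K+1]}$ and using (6) and Lemma 6(b), we get

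$$\limsup_\eta\Lambda\le C_*,$$

where $C_*$ does not depend on $\delta$.

By (10), the expected number of visits of a weight to $U$ is at most $C_*\delta+o(1)$. So the original and modified systems can be coupled to have the same orbits and kicks, except with probability $(NC_*+1)\delta+o(1)$. Each assertion concerns the expectation of a uniformly bounded quantity; for (e), this follows from Lemma 6(b). It therefore suffices to prove (a)–(d) for the modified system, and (e) up to an error $O(\delta)$.

(a) For $K\le u\le8^{-1/s}\varepsilon/\sigma$, the kick at $\sigma u$ has size $cu^{-s}\in[8\varepsilon,r_0]$. Lemma 6(b) and (10) give

$$\Lambda\int_K^{8^{-1/s}\varepsilon/\sigma}u^{-1/\gamma}\,du\le C.$$

The integral diverges when $\gamma\ge1$, so $\Lambda\to0$. An $r$-kick requires $|\omega_i^m|\le H_r\sigma$, where $H_r=\max(K,(c/r)^{1/s})$. By (10), the expected number of $r$-kicks tends to zero.

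(b) For $r\ge r_0$, the set $\{u:|\tilde\zeta(\sigma u)|>r\}$ lies in $[-K,K]$. By Lemma 7(a), the upper limit of its measure tends to zero as $r\to\infty$. Now apply (10).

(c) For small $r$, Lemma 6(c) and (10) bound the expectation by

$$Cr^\beta+C\Lambda\int_{\mathbb R}\min(c|u|^{-s},r)^\beta\,du\le Cr^{\beta-1/s}.$$

The exponent is positive because $\gamma<1$.

(d) Let $h$ be small and let $J$ have diameter at most $h/\eta$. By Lemma 6(b), a weight has at most $C$ kicks of size at least $h^{1/\beta}$ in $J$. Apply (10) to the indicator of $[K,c^{1/s}h^{-\gamma}]$. This gives $\Lambda(W,J)\le Ch^\gamma\mathbb EW$, and hence

$$\mathbb E[W\cdot\#\{r\text{-kicks in }J\}]\le C_rh^\gamma\,\mathbb EW.\tag{11}$$

With $W=1$, this controls the early kicks.

Next take $W_m=\min(1,(H_r\sigma/\omega_i^m)^2)$. This weight is allowed in Lemma 8 by (9), and it equals $1$ if $(m,i)$ is an $r$-kick. Splitting according to whether $|\omega_i^m|\le\varepsilon$, and using $2\gamma>1$, we get

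$$\sum_m\mathbb EW_m\le C_r\Lambda+C_r\eta^{2\gamma-1}\le C_r.$$

Apply (11) to $W_m$ and the $h/\eta$ steps after $m$, and sum over $m$ and $i$. The probability of two close $r$-kicks at different steps is then at most $C_rh^\gamma$.

Finally, an $A$-flat probability density on $\mathbb R^2$ is bounded by $C\varepsilon^{-2}$. So two $r$-kicks at a common step have total probability $O(\eta^{-1}\sigma^2/\varepsilon^2)=O(\eta^{2\gamma-1})$, which tends to zero.

(e) Apply (10) to the positive and negative parts of $F(u)=\Phi(\tilde\zeta(\sigma u))$. These are bounded and supported in a fixed interval. Lemma 7(a) gives $\limsup|\int F|\le2\delta\sup|\Phi|$, and we have $\Lambda(W,J)\le\Lambda\sup W$. The upper limit of the absolute value in (e) is therefore $O(\delta)$. □

The last two lemmas prove uniqueness of regrowth paths. The difficulty is that the jumps are not summable, so a small shift in their times has no obvious Lipschitz effect on the other weights.

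Assume $q<q_*$. Fix $v\in(1/s,\beta)$ and put $v'=v/s$. Then

$$1/v+1/v'=\beta/v>1.$$

For a function $F$ on an interval, let $[F]_v=\sup(\sum_k|F(t_{k+1})-F(t_k)|^v)^{1/v}$, where the supremum is over partitions. Put $\|F\|_v=\sup|F|+[F]_v$. These norms are submultiplicative, and $\|F\|_{v'}\le\|F\|_v$. For Lipschitz $F$, Young's inequality [17] states that on any interval

$$\Big|\int G\,dF\Big|\le C\|G\|_{v'}[F]_v.\tag{12}$$

**Lemma 10.** *Let $\tau_0,\tau_1:[0,h]\to[0,3h]$ be Lipschitz, with right derivatives in $[1/3,3]$. Suppose that $\|\dot\tau_0\|_{v'}$, $\|\dot\tau_1\|_{v'}$ and $\|G\|_{v'}$ are at most $B$. If $F$ has finite $v$-variation on $[0,3h]$, then*
$$I(t)=\int_0^tG\cdot(F\circ\tau_1-F\circ\tau_0)\,du$$
*satisfies $\|I\|_v\le C_B[F]_v\|\tau_1-\tau_0\|_v$, with $C_B$ independent of $h$.*

*Proof.* Put $\tau_\theta=\tau_0+\theta(\tau_1-\tau_0)$. For smooth $F$,

$$I(t')-I(t)=\int_0^1d\theta\int_t^{t'}\frac{G\,(\tau_1-\tau_0)}{\dot\tau_\theta}\,d(F\circ\tau_\theta).$$

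The fraction has $v'$-norm at most $C_B\|\tau_1-\tau_0\|_v$, and $[F\circ\tau_\theta]_v\le[F]_v$. Apply (12) on each interval of a partition and use Minkowski's inequality. This bounds $[I]_v$, and also $\sup|I|$ since $I(0)=0$.

For general $F$, extend it by constants and mollify. This does not increase $[F]_v$, and the mollifications converge boundedly almost everywhere. The corresponding integrals converge for every $t$, so the bound passes to the limit. □

We now record the local structure of a regrowth path. Put $V_i(x)=1+c^{-1}\operatorname{sgn}(x_i)|x_i|^sb_i(x)$. Equation (4) says that

$$\frac d{dt}|X_i|^\beta=-c\beta V_i(X),\qquad\text{where }\tfrac12\le V_i\le\tfrac32\text{ if }|X_i|\le r_0.\tag{13}$$

So a weight cannot leave zero continuously. Suppose that $X_i(t_0)=0$. After $t_0$, the set where $X_i\ne0$ is a disjoint union of intervals, called excursions, each beginning with a jump. By (R2), jumps accumulate at $t_0$ from the right.

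On a short interval $[t_0,t_0+h]$, the function

$$\theta_i^X(t)=c\beta\int_{t_0}^tV_i(X)\,du$$

is bi-Lipschitz. Let $S(u)$ be the sum of $|z|^\beta$ over the points of $\Pi_i$ that are unused at time $t_0$ and have first coordinate at most $u$. By (13), (R2) and (R3), during the excursion begun by $(u,z)$ we have

$$\theta_i^X(t)=S(u)-|X_i(t)|^\beta\in[S(u-),S(u)).\tag{14}$$

**Lemma 11.** *For almost every $(\Pi_1,\dots,\Pi_N)$, two regrowth paths on $[0,T)$ with the same initial value coincide.*

*Proof.* Almost surely, each $\Pi_i$ has distinct first coordinates and distinct marks. By (5), $\sum|z|^v$ is finite over every bounded range of $u$. Also, marks exceeding some fixed size occur at arbitrarily large $u$. Hence a regrowth path uses only a bounded segment of $\Pi_i$ during a compact time interval.

Let $X$ and $Y$ be two such paths, and suppose that $t_0=\inf\{t:X(t)\ne Y(t)\}<T$. They use the same points before $t_0$. If $X_i$ jumps at $t_0$, then there is a first unused point and $Y_i(t_0-)=0$. We cannot have $Y_i(t_0)=0$, since jumps of $Y_i$ would then accumulate at $t_0$ from the right. So $Y_i$ makes the same jump. By symmetry, $X(t_0)=Y(t_0)$.

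Translate $t_0$ to $0$, let $Z=\{i:X_i(0)=0\}$, and work on $[0,h]$ with $h$ small. For $i\in Z$, put $\tau_i=(\theta_i^X)^{-1}\circ\theta_i^Y$ and $d_i=0$. By (14) and (R2), $Y_i=X_i\circ\tau_i$ almost everywhere, and hence everywhere by right continuity. Moreover,

$$\dot\tau_i=\frac{V_i(Y)}{V_i(X\circ\tau_i)}\in[1/3,3].$$

For $i\notin Z$, put $\tau_i(t)=t$ and $d_i=Y_i-X_i$. In both cases, $Y_i=X_i\circ\tau_i+d_i$, and the function $e_i(t)=\tau_i(t)-t+d_i(t)$ is Lipschitz with $e_i(0)=0$.

For $i\in Z$, the excursions are monotone. Given a partition, the increments inside an excursion with mark $z$ have absolute values summing to at most $|z|$. At most two other increments have an endpoint in that excursion. Hence on $[0,3h]$ we have $[X_i]_v^v\le C\sum|z|^v$, summed over the jumps in $(0,3h]$. For $i\notin Z$, $X_i$ is Lipschitz near $0$. Therefore

$$\max_i[X_i]_{v;[0,3h]}\to0\qquad(h\to0),\tag{15}$$

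and the same holds for $Y$. Since $\operatorname{sgn}(x)|x|^s$ is $s$-Hölder, its compositions with $X_i$ and $Y_i$ have finite $v'$-variation. So $\|\dot\tau_i\|_{v'}$ stays bounded as $h\to0$.

For $i\in Z$,

$$\dot e_i=\frac{\operatorname{sgn}(Y_i)|Y_i|^s}{cV_i(X\circ\tau_i)}\big(b_i(Y)-b_i(X\circ\tau_i)\big).$$

For $i\notin Z$, we subtract the two equations (4), whose right-hand side is $C^2$ near $X(0)$. In both cases, the integral mean value formula gives

$$\dot e_i=\sum_jG_{ij}\,\big(d_j+X_j\circ\tau_j-X_j\circ\tau_i\big),$$

with $\|G_{ij}\|_{v'}$ bounded as $h\to0$. By Lemma 10,

$$\sum_i\|e_i\|_v\le C\Big(h+\max_j[X_j]_{v;[0,3h]}\Big)\sum_i\|e_i\|_v.$$

By (15), every $e_i$ vanishes for small $h$. Thus $X=Y$ on $[0,h]$, which contradicts the choice of $t_0$. □

We now prove Theorem 4 in three parts.

**Proof of (i) of Theorem 4.** The largest kick up to step $T/\eta$ tends to zero in probability. For $\kappa<\infty$, this is Lemma 9(a). For $\kappa=\infty$, it follows from $\sup|\zeta|\le C(\sigma/a)^s$.

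Every sequence $\eta\to0$ has a subsequence along which this convergence is almost sure. Along it, Lemma 6(a) and the Arzelà–Ascoli argument show that the paths are relatively compact for uniform convergence on $[0,T]$, with continuous limits. Passing to the limit in (3), each nonzero coordinate of a limit satisfies (4). By (13), a coordinate that reaches zero stays there. Uniqueness for (4) between the pruning times then identifies every limit with $X^0$.

**Proof of (ii) and (iii) of Theorem 4.** By Lemmas 9(b) and 6(a), $\sup_{t\le T}\|X^\eta(t)\|$ is bounded in probability. Outside the event $B_h$ of Lemma 9(d), cut $[0,T]$ at the times of the $r$-kicks. Subdivide it into half-open intervals with lengths between $h$ and $2h$, the last possibly shorter. By Lemma 6(a), each coordinate oscillates by at most $4r+3C_rh$ on each interval. Choosing first $r$ and then $h$ proves $J_1$ tightness [8, Ch. VI].

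Let $X$ be a subsequential limit. By Skorokhod's representation, we may assume almost sure convergence. Steps from $|x|>r$ have length at most $C_r\eta$, so $X_i$ jumps only from zero. Passing to the limit in (3) gives the rest of (R1). Lemma 9(c) and Fatou's lemma give (R2). By Lemma 9(d), no two coordinates of $X$ jump together.

For $\Phi\in C_c(\mathbb R\setminus\{0\})$, put

$$M_i^\Phi(t)=\sum_{u\le t}\Phi\big(X_i(u)-X_i(u-)\big).$$

Jumps of $X^\eta$ differ from kicks by $O(\eta)$, and Lemma 6(b) bounds the number of nonzero terms. So Lemma 9(e) passes to the limit, for times outside the countable set of fixed discontinuities of $X$. By the monotone class theorem and right continuity, $M_i^\Phi$ is a martingale in the usual filtration of $X$ whenever $\int\Phi\,d\nu_\kappa=0$.

Fix $\Phi_0\ge0$ with $\int\Phi_0\,d\nu_\kappa=1$, and let $\ell_i$ be the compensator of $M_i^{\Phi_0}$. Apply the martingale property to $\Phi-(\int\Phi\,d\nu_\kappa)\Phi_0$. It follows that the jump measure of $X_i$ has compensator $d\ell_i(t)\,\nu_\kappa(dz)$. Such a compensator gives mass at most one to each single time. Since $\nu_\kappa$ is infinite, $\ell_i$ is continuous.

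We use the following time-change theorem [9, Ch. 25]. Suppose that a marked point process has at most one point at each time, and that its compensator charges no single time. If a predictable map carries the compensator almost surely to a nonrandom $\sigma$-finite measure, then it carries the process to a Poisson process with that intensity.

Take the jumps of $X$ before time $T$, with marks $(i,z)$. Continue after $T$ with independent Poisson points of intensity $dt\,\nu_\kappa(dz)$ for each $i$, and let $\ell_i$ grow there at unit speed. The map $(t,i,z)\mapsto(\ell_i(t),i,z)$ then produces independent Poisson processes $\Pi_i$ with intensity $du\,\nu_\kappa(dz)$. The same argument applies after conditioning on an event determined by $X(0)$, so they are independent of $X(0)$. The first coordinates in $\Pi_i$ are distinct and $\ell_i$ is nondecreasing. Hence (R3) holds on $[0,T)$.

The pair $(X(0),\Pi)$ now has the law prescribed in Section 2.2. So for almost every value of this pair, a regrowth path exists on $[0,T)$. By Lemma 11, the conditional law of $X$ on $[0,T)$ given the pair is the point mass at this path. Since $T$ is arbitrary, (ii) follows. All subsequential limits have the same law, which proves (iii).

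**Proof of (iv) of Theorem 4.** Suppose that $X_i(t)\to0$. By (13), every late excursion with mark $z$ lasts at most $2|z|^\beta/(c\beta)$. By (R2), the sum of $|z|^\beta$ over the used points is infinite. So all of $\Pi_i$ is used, including infinitely many marks above a fixed size. This contradicts $X_i(t)\to0$.

By (5), the subordinator that sums $|z|^\beta$ over $\Pi_i$ has a Laplace exponent asymptotic to $Cy^\gamma$ as $y\to\infty$. Its range over every nondegenerate interval therefore has Hausdorff dimension $\gamma$ almost surely [2, Ch. III]. Let $X_i(t_0)=0$. By (14), $\theta_i^X$ maps the zeros of $X_i$ in a short interval $[t_0,t_0+h)$ onto a translate of such a range, up to a countable set. This map is bi-Lipschitz. Any family of half-open intervals has a countable subfamily with the same union, so the whole zero set has dimension $\gamma$.

Finally, $X=X^0$ before the first pruning time. If that time is finite, (R1) and (R2) force $X$ to have a jump. A prescribed number is a mark with probability zero. Hence each prescribed path has conditional probability zero. □

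**Proof of Corollary 5.** Multiply $\bar E$ by a smooth compactly supported function equal to one near the ball of radius $R_0$. The new error satisfies Condition 1. The two iterations agree up to and including the first iterate outside the ball.

Along the pruning flow, $E$ does not increase, so $\lambda\sum_i|X_i^0|^q\le E(\omega^0)$. Taking $R_0$ large proves (i). For a given limit process and all but countably many $R<R_0$, stopping at radius $R$ is almost surely a continuous operation in the $J_1$ topology [8, Ch. VI]. The continuous mapping theorem gives the stopped form of (iii). □

## 6. Conclusion

For small learning rates and a fixed training time, $L_{1/2}$ regularization prunes with or without smoothing. The same holds for every exponent down to $(3-\sqrt5)/2$. Below that value, the method follows the pruning flow through a pruning event only when the smoothing width is much larger than $\eta^{1/(1-q)}$. With less smoothing, lowering the learning rate does not remove the oscillation, and the method converges to the regrowth process.
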